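# No Deterministic Portfolio Is Universal When Transaction Costs Are Paid Pro Rata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to charge a commission $c$ is to multiply an investor's wealth by $1-\frac c2\|\mathbf b-\mathbf a\|_1$ whenever she moves from portfolio $\mathbf a$ to portfolio $\mathbf b$, so that the fee is taken pro rata from all her stocks. Blum and Kalai offered this rule as an approximation to optimal rebalancing, for which they proved that the universal algorithm stays within a polynomial factor of the best constant rebalanced portfolio. We show that when both the investor and the benchmark pay pro rata, every deterministic strategy falls exponentially behind on some market. For $0<c\le 1/2$, the best per-period ratio that can be guaranteed for all numbers of stocks is exactly $1-\frac14(1-\sqrt{1-c})^2$, and the universal algorithm attains it. The optimal loss per period is $c^2/16+c^3/32+O(c^4)$ with three or more stocks, and is of order $c^4$ with two. For randomized strategies, markets fixed in advance, and a fixed number $m\ge3$ of stocks, the optimal expected regret over $n$ periods grows like $c\sqrt n$, up to a logarithmic factor.

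**Keywords:** universal portfolios, transaction costs, lower bounds, competitive analysis, randomization

## 1. Introduction

An on-line investment strategy is called universal if, on every market, it achieves the exponential growth rate of the best constant rebalanced portfolio (CRP) chosen in hindsight. Cover (1991) constructed such a strategy by spreading money over all CRPs. Blum and Kalai (1999) showed that the construction survives a fixed percentage commission $c$. With $m$ stocks and $n$ periods, their guarantee is

$$\frac{\text{wealth of UNIVERSAL}_c}{\text{wealth of best CRP}}\ \ge\ \frac1{((1+c)n+1)^{m-1}}.$$

Their investors rebalance optimally, which means solving an equation for the cheapest trades that also cover the fee. In Section 2.1 of their paper they describe a simpler rule, under which the fee is computed from the change in portfolio weights and taken from each stock in proportion to its weight. We call this *pro rata payment*. The two rules differ by $O(c^2)$ per period, and Blum and Kalai remark that their guarantees carry over to CRP investors who use the simpler one.

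Pro rata payment is widely used. Singer (1998) adopts it, and reports that the original experiments of Blum and Kalai did too. Borodin, El-Yaniv and Gogan (2004, Section 6) use it to define the return of an arbitrary sequence of portfolios, and cite the guarantee above in a footnote to that definition. Uziel and El-Yaniv (2016) define wealth in the same way. Their regret bound, like that of Das, Johnson and Banerjee (2013), concerns a regularized loss rather than the wealth left after commission. We know of no earlier lower bound for this model that exceeds logarithmic regret.

The remark of Blum and Kalai is correct if only the benchmark pays pro rata, or if the on-line investor is billed separately for each CRP in which she invests. We show that it cannot be extended to an investor who is billed on her whole portfolio, as she is in the definitions just cited. In Section 3 we prove that, for $0<c\le1/2$, the guarantee becomes

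$$\frac{\text{wealth of UNIVERSAL}_c}{\text{wealth of best CRP}}\ \ge\ \frac{\lambda^n}{((1+c)n+1)^{m-1}},\qquad \lambda=1-\frac{(1-\sqrt{1-c})^2}{4}.$$

Our main result, in Section 4, is that the exponential factor is necessary. No deterministic strategy can replace $\lambda$ by a larger constant for all $m$. Already with three stocks, every deterministic strategy has a market on which

$$\frac{\text{wealth of the strategy}}{\text{wealth of best CRP}}\ \le\ 2\left(1-\Big(\frac c{4-c}\Big)^2\right)^n .$$

The two per-period rates differ by $O(c^4)$. At $c=0.04$, for example, both amount to a loss of about $1.02\times10^{-4}$ per period.

The markets of Section 4 allow zero and arbitrarily large price relatives. In Section 5 we show that universality fails even with two stocks whose price relatives lie between $e^{-3c}$ and $e^{3c}$. We also show that the optimal loss with two stocks is of order $c^4$, and that the universal algorithm attains this order. Finally, in Section 6, we show that randomization restores sublinear expected regret on markets fixed in advance. With three or more stocks, however, that regret is at least of order $c\sqrt n$.

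## 2. Notation and definitions

We largely follow the notation of Blum and Kalai (1999). A market is a sequence of nonzero vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^m_+$ of price relatives, where $m\ge2$. A portfolio is a point of the simplex

$$\beta=\Big\{\mathbf b\in\mathbb R^m_+:\sum_j b_j=1\Big\},$$

and $\mu$ is the uniform distribution on $\beta$. For a set $A$ of stocks, $b(A)=\sum_{j\in A}b_j$. The distance between two portfolios is

$$d(\mathbf a,\mathbf b)=\tfrac12\|\mathbf a-\mathbf b\|_1=\max_A\,\big(a(A)-b(A)\big).$$

Logarithms are natural and $y_+=\max(y,0)$. Unless we say otherwise, $0<c\le1/2$.

### 2.1. Pro rata payment

A portfolio $\mathbf b$ held during a period with price relatives $\mathbf x$ drifts to the portfolio $\mathbf a$ with $a_j=b_jx_j/(\mathbf b\cdot\mathbf x)$. If the investor then rebalances to $\mathbf b'$, her wealth is multiplied in all by

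$$G(\mathbf b,\mathbf x,\mathbf b')=(\mathbf b\cdot\mathbf x)\big(1-c\,d(\mathbf a,\mathbf b')\big),$$

with $G=0$ when $\mathbf b\cdot\mathbf x=0$. A CRP gains the factor $F(\mathbf b,\mathbf x)=G(\mathbf b,\mathbf x,\mathbf b)$.

A deterministic strategy chooses $\mathbf b_t$ from $\mathbf x_1,\dots,\mathbf x_{t-1}$, and may know $c$, $m$ and $n$. The wealths of the strategy, of $\text{CRP}_{\mathbf b}$, and of the best CRP are

$$W_n=\prod_{t=1}^nG(\mathbf b_t,\mathbf x_t,\mathbf b_{t+1}),\qquad S_n(\mathbf b)=\prod_{t=1}^nF(\mathbf b,\mathbf x_t),\qquad S_n^*=\max_{\mathbf b\in\beta}S_n(\mathbf b).$$

Other conventions for the first and last trades change these by bounded factors. The *regret* is $\log(S_n^*/W_n)$. The best per-period ratio available to deterministic strategies is

$$\lambda_m=\limsup_{n\to\infty}\Big(\sup_{\text{strategies}}\ \inf_{\text{markets}}\ W_n/S_n^*\Big)^{1/n}.$$

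If $\lambda_m<1$, then no deterministic strategy is universal.

Blum and Kalai's analysis uses the property that merging two accounts never loses money. This property fails under pro rata payment. Take $c=40\%$. One investor has \$900 in stock A and rebalances to equal amounts of A and B. She pays \$180 and keeps \$360 in each. A second investor leaves \$900 in stock C. Together they have \$1620, in proportions $(\frac29,\frac29,\frac59)$. A single investor who moves \$1800 from $(\frac12,0,\frac12)$ to the same proportions covers a distance of $5/18$. She pays \$200 and keeps only \$1600. We will see that the market can force a loss of this kind in every period.

## 3. Analysis of the universal algorithm

We use Blum and Kalai's algorithm, with each CRP weighted by its wealth after pro rata payment.

**Definition 1 (UNIVERSAL$_c$).** In period $t$, UNIVERSAL$_c$ holds

$$\mathbf b_t=\frac{\int_\beta\mathbf b\,S_{t-1}(\mathbf b)\,d\mu(\mathbf b)}{\int_\beta S_{t-1}(\mathbf b)\,d\mu(\mathbf b)}.$$

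We first check that their comparison of the average CRP with the best one remains valid.

**Lemma 1.** *If $b_j\ge(1-\alpha)b_j^*$ for all $j$, where $0\le\alpha\le1$, then $F(\mathbf b,\mathbf x)\ge(1-\alpha)^{1+c}F(\mathbf b^*,\mathbf x)$. Consequently,*

$$\int_\beta S_n\,d\mu\ \ge\ \frac{S_n^*}{((1+c)n+1)^{m-1}}.$$

**Proof:** The second expression for $d$ gives

$$F(\mathbf b,\mathbf x)=\min_A\sum_jb_jx_j\big(1+c\,b(A)-c\,\mathbf 1_{j\in A}\big).$$

At $\mathbf b^*$, the coefficient in parentheses is at least $1-c+c\,b^*(A)\ge b^*(A)$. Passing to $\mathbf b$ lowers it by at most $c\alpha\,b^*(A)$, so it keeps at least a $1-c\alpha$ fraction of its value. Since $1-c\alpha\ge(1-\alpha)^c$, the first claim follows.

Now let $\mathbf b^*$ be the best CRP and let $N=(1+c)n$. The portfolios satisfying the hypothesis form a simplex of measure $\alpha^{m-1}$. Hence

$$\frac{\int S_n\,d\mu}{S_n^*}\ge\int_0^1(1-\alpha)^N(m-1)\alpha^{m-2}\,d\alpha=\prod_{j=1}^{m-1}\frac j{N+j}\ge\frac1{(N+1)^{m-1}}.\qquad\square$$

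Next we bound what merging can cost in one period.

**Lemma 2.** *Let $\nu$ be a distribution on $\beta$ with $\mathrm E_\nu[\mathbf b\cdot\mathbf x]>0$, and let $\nu'$ be the distribution proportional to $F(\mathbf b,\mathbf x)\,d\nu(\mathbf b)$. Then*

$$G(\mathrm E_\nu\mathbf b,\ \mathbf x,\ \mathrm E_{\nu'}\mathbf b)\ \ge\ \lambda\,\mathrm E_\nu F(\mathbf b,\mathbf x),\qquad\lambda=1-\tfrac14(1-\sqrt{1-c})^2.$$

**Proof:** Let $\mathrm E$ denote expectation under the distribution proportional to $(\mathbf b\cdot\mathbf x)\,d\nu$, which weights the accounts by their wealth just before trading. The account $\mathbf b$ has drifted to $\mathbf a$. It moves a distance $d=d(\mathbf a,\mathbf b)$ and keeps a fraction $r=1-cd$ of its money. The separate accounts together keep the fraction $M=\mathrm Er$.

The merged account moves from $\mathrm E\mathbf a$ to $\mathrm E[r\mathbf b]/M$ and keeps some fraction $L$. We must show that $L/M\ge\lambda$.

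Let $A$ be a set attaining the distance moved by the merged account, and put $\ell=1-c\,a(A)$. Then

$$LM=\mathrm E\big[M\ell+rc\,b(A)\big].$$

Since $d\ge a(A)-b(A)$, we have $c\,b(A)\ge(r-\ell)_+$. Considering the cases $\ell\ge r$ and $\ell<r$, and then using $\ell\ge1-c$, we get

$$M\ell+r(r-\ell)_+\ \ge\ Mr-(r-\ell)_+(M-r)\ \ge\ Mr-(r-1+c)(M-r)_+.$$

Write $\mathrm Ed=u^2$ with $0\le u\le1$, so that $M=1-cu^2$. The identity $(1-u)^2d-(1-d)(d-u^2)=(d-u)^2$ shows that

$$(r-1+c)(M-r)_+=c^2(1-d)(d-u^2)_+\le c^2(1-u)^2d.$$

Taking expectations,

$$\frac LM\ \ge\ 1-\left(\frac{cu(1-u)}{1-cu^2}\right)^2.\tag{1}$$

Finally, with $s=\sqrt{1-c}$,

$$(1-s)(1-cu^2)-2cu(1-u)=(1-s)\big(1-(1+s)u\big)^2\ge0.\tag{2}$$

So the fraction in Eq. (1) is at most $(1-s)/2$. $\square$

**Theorem 1.** *For every market with $m$ stocks and $n$ periods,*

$$\frac{\textit{wealth of UNIVERSAL}_c}{\textit{wealth of best CRP}}\ \ge\ \frac{\lambda^n}{((1+c)n+1)^{m-1}}.$$

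**Proof:** In period $t$, apply Lemma 2 with $\nu$ proportional to $S_{t-1}\,d\mu$. The factors $\mathrm E_\nu F$ multiply to $\int S_n\,d\mu$, which Lemma 1 bounds. $\square$

## 4. A matching lower bound

In this section we show that no other deterministic strategy can improve on $\lambda$. Two benchmarks suffice: a single stock, and the uniform CRP on a set of other stocks.

**Theorem 2.** *Let $m\ge3$ and $0<u<1$, and let $0<\sigma\le1/2$ be a fraction with denominator $k\le m-1$. For every deterministic strategy and every $n$, there is a market with $m$ stocks on which*

$$\frac{W_n}{S_n^*}\le2\Lambda^n,\qquad\Lambda=1-\frac{c^2u(1-u)\,\sigma(1-\sigma)}{\big(1-cu(1-\sigma)\big)^2}.$$

**Proof:** The idea is to choose prices that return the investor to the same situation after every period. This reduces the problem to a single inequality, whose extreme case is the merged account.

Call one stock $0$, and call $k$ others risky. Any remaining stocks always have price relative zero. Suppose the investor chooses $\mathbf b$ in period $t$. Let $A_t$ consist of the $\sigma k$ risky stocks on which she puts the least weight, and let $z=b(A_t)$. The market plays

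$$x_0=\frac{1-u}{b_0},\qquad x_j=\frac uz\quad(j\in A_t),\qquad x_j=0\quad\text{otherwise}.$$

If $b_0$ or $z$ is zero, the market instead lets only stock $0$ or only $A_t$, respectively, survive this period. That ruins the investor and proves the theorem, so we assume it never happens.

The investor's gross return is exactly $1$, and her drifted portfolio has weight $u$ on $A_t$. The first benchmark holds stock $0$ and gains $(1-u)/b_0$. The second is uniform on the risky stocks. It moves a distance $1-\sigma$ when it rebalances, so it gains $\sigma ru/z$, where $r=1-c(1-\sigma)$. Put

$$M=1-u+ru,\qquad b_0^*=\frac{1-u}M,\qquad z^*=\frac{\sigma ru}M,\qquad L=1-cu+cz^*,\qquad\kappa=\frac cL.$$

The two benchmark gains are then $Mb_0^*/b_0$ and $Mz^*/z$. Note that $b_0^*+z^*/\sigma=1$, and that $\kappa\le1$ because $1-cu\ge c$. Define $\theta$ by the equivalent equations

$$1-\theta=(1+\kappa z^*)\,b_0^*,\qquad\theta=z^*\left(\frac{1+\kappa z^*}\sigma-\kappa\right).$$

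Both right sides are positive, so $0<\theta<1$. Let

$$H_t=M\,(b_0^*/b_0)^{1-\theta}(z^*/z)^\theta$$

be the weighted geometric mean of the two benchmark gains. Since $\theta$ does not depend on $t$, we have $S_n^*\ge\prod_tH_t$.

Let $y=b(A_{t-1})$, where $A_0$ is any set of $\sigma k$ risky stocks. For $t\ge2$, the trade that produced $\mathbf b$ kept at most a fraction $1-cu+cy$ of the investor's wealth. By the choice of $A_t$, we have $z\le y$. There are $(1-\sigma)k\ge\sigma k$ risky stocks outside $A_{t-1}$, and any $\sigma k$ of them weigh at least $z$. Together they therefore weigh at least $z(1-\sigma)/\sigma$. It follows that

$$0\le y-z\le1-b_0-z/\sigma.\tag{3}$$

Applying $\log w\le w-1$ to each of three terms, and then Eq. (3), gives

$$\begin{aligned}
&\log\frac{1-cu+cy}L+(1-\theta)\log\frac{b_0}{b_0^*}+\theta\log\frac z{z^*}\\
&\qquad\le\kappa(y-z^*)+(1+\kappa z^*)(b_0+z/\sigma)-\kappa z-1\\
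&\qquad=\kappa(y-z)-(1+\kappa z^*)(1-b_0-z/\sigma)\ \le\ 0.
\end{aligned}$$

In other words,

$$1-cu+cy\ \le\ (L/M)\,H_t.\tag{4}$$

For $t=2,\dots,n$, Eq. (4) bounds the factors from the investor's first $n-1$ trades. The factor from her last trade is at most $1$. For $t=1$, Eq. (4) gives $1\le2(L/M)H_1$, because $1-cu\ge1/2$. Multiplying, we obtain $W_n\le2(L/M)^nS_n^*$. Finally,

$$L-M=cu\sigma\,\frac{r-M}M=-\frac{c^2u(1-u)\,\sigma(1-\sigma)}M$$

and $M=1-cu(1-\sigma)$, so $L/M=\Lambda$. $\square$

**Corollary 1.** *For every $m\ge3$,*

$$1-\left(\frac c{2+2\sqrt{1-c}}\right)^2=\lambda\ \le\ \lambda_m\ \le\ 1-\left(\frac c{4-c}\right)^2,$$

*so $1-\lambda_m=c^2/16+c^3/32+O(c^4)$ uniformly in $m$. Moreover, $\lambda_m\to\lambda$ as $m\to\infty$. If $\sqrt{1-c}$ is rational, then $\lambda_m=\lambda$ for all large $m$.*

**Proof:** The lower bound is Theorem 1. For the upper bound, take $\sigma=u=1/2$ in Theorem 2. By Eq. (2), $\Lambda=\lambda$ when $u=1-\sigma=1/(1+\sqrt{1-c})$. This value of $\sigma$ is less than $1/2$. We use it if it is rational, and approximate it by fractions otherwise. $\square$

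For instance, $\lambda_m=0.99$ exactly when $c=0.36$ and $m\ge10$.

### 4.1. Other rates and another approximation

The proof of Theorem 2 uses $c\le1/2$ only to ensure that $1-cu\ge\max(c,1/2)$. Taking $u$ small therefore gives $\lambda_m<1$ for every $0<c<1$ and $m\ge3$.

One might instead subtract $cd$ from the logarithm of wealth, so that a trade keeps the fraction $e^{-cd}$. This does not restore universality. The same proof applies with $\sigma=u=1/2$, $r=e^{-c/2}$, $L=e^{-c(u-z^*)}$ and $\kappa=c$, and with $e^{-c(u-y)}$ in place of $1-cu+cy$. It gives $W_n/S_n^*\le2(L/M)^n$, where now

$$\frac LM=\frac{e^{-(c/4)\tanh(c/4)}}{\cosh(c/4)}<1.$$

## 5. Analysis with two stocks

With two stocks, merging can still lose order $c^2$ in one period, but losses of that size cannot accumulate. Throughout this section we identify a portfolio with its weight $p$ on the first stock.

**Theorem 3.** *For every market with two stocks and $n$ periods,*

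$$\frac{\textit{wealth of UNIVERSAL}_c}{\textit{wealth of best CRP}}\ \ge\ \frac{e^{-(c^2+c^4n)/4}}{(1+c)n+1}.$$

**Proof:** We charge most of the loss to the change in the average of $v=p(1-p)$, which is bounded.

Fix a period $t$ and take moments under the distribution proportional to $S_{t-1}\,d\mu$. Write

$$\bar p=\mathrm Ep,\quad\bar v=\mathrm Ev,\quad V=\operatorname{Var}p,\quad U=\operatorname{Var}v,\quad C=\operatorname{Cov}(p,v).$$

Both $\bar v$ and $V$ are positive. Since $v$ is a 1-Lipschitz function of $p$ with values in $[0,1/4]$,

$$U\le V,\qquad|C|\le V,\qquad U\le\bar v/4.\tag{5}$$

Exchanging the stocks does not change $v$, so we may assume that this period's price relatives satisfy $\xi=x_1-x_2\ge0$. Scale them so that the algorithm's gross return is $1$. The CRP with weight $p$ then has gross return $g=1+\xi(p-\bar p)$ and net return $F=g-c\xi v$. Put $M=\mathrm EF=1-c\xi\bar v$.

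The algorithm drifts to $a=\bar px_1=\mathrm E[pg]+\xi\bar v$ and rebalances to $p'=\mathrm E[pF]/M$. Because $x_2\le F\le x_1$, we have $\mathrm E[pF]\le a$ and $\mathrm E[(1-p)F]\ge1-a$, so $p'\le a$. The algorithm's gain is therefore

$$G=1-c(a-p')=M+c\big(p'-\mathrm E[pg]\big)=M-\frac{c^2(\xi C-\xi^2\bar vV)}M,$$

where the last step uses $\mathrm E[pg]=\bar p+\xi V$. Meanwhile, reweighting by $F$ changes $\bar v$ by

$$\Delta=\frac{\operatorname{Cov}(v,F)}M=\frac{\xi C-c\xi U}M.$$

Let $\zeta=\xi/M$. Combining the last two equations, applying Eq. (5), and maximizing over $\zeta$ gives

$$\begin{aligned}
1-\frac GM-c^2\Delta&=c^2\big(c\zeta U-\zeta^2\bar v(V-cC)\big)\\
&\le c^2\big(c\zeta U-\tfrac12\zeta^2\bar vV\big)\ \le\ \frac{c^4U^2}{2\bar vV}\ \le\ \frac{c^4}8.
\end{aligned}$$

The number $w=c^2\Delta+c^4/8$ has absolute value at most $9c^2/32$. Hence

$$\log(G/M)\ge\log(1-w)\ge-w-w^2\ge-c^2\Delta-c^4/4.$$

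Over all periods, the changes $\Delta$ sum to at most $1/4$. Thus $W_n\ge e^{-(c^2+c^4n)/4}\int S_n\,d\mu$, and Lemma 1 finishes the proof. $\square$

A loss of order $c^4$ is unavoidable, even when prices move very little.

**Theorem 4.** *For every $m\ge2$, every deterministic strategy and every $n$, there is a market with all price relatives in $[e^{-3c},e^{3c}]$ on which*

$$\frac{W_n}{S_n^*}\le e^{\,2c-c^4n/2000}.$$

*In particular, $c^4/2000\le-\log\lambda_2\le c^4/4$.*

**Proof:** We use a price oscillation from which the $(\frac12,\frac12)$ CRP profits, but from which an investor holding little of the first stock cannot. The market oscillates while she holds little of that stock, and lowers its price while she holds more.

All stocks but the first have price relative $1$. Let $p$ be the weight on the first. A trade from $p$ to $p'$ keeps at most a fraction $1-c|p-p'|$ of wealth. Define $h$ by

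$$\sinh h=c\,(1+3c^2/8),$$

so that $c\le h\le35c/32$. If the first stock rises by the factor $e^{2h}$, wealth is multiplied by $D(p)=1+(e^{2h}-1)p$, and the weight becomes $T(p)=e^{2h}p/D(p)$. A fall by the same factor reverses both changes.

Let $\epsilon=1/32$. The market has a state, low or high, and starts low. After seeing the investor's weight $p$, it chooses the first stock's price relative as follows.

1. If the state is low and $p\le\epsilon$, it plays $e^{2h}$ and becomes high.
2. If the state is high and $p\le T(\epsilon)$, it plays $e^{-2h}$ and becomes low.
3. Otherwise it plays $e^{-c^4}$ and keeps its state. In this case $p>\epsilon$.

Let $N$ be the number of periods of the third kind.

To bound the investor's wealth, define $\Phi_{\rm low}(p)=cp$ on $[0,1]$, and define

$$\Phi_{\rm high}(T(p))=cp-\log D(p)\qquad(0\le p\le\epsilon).$$

Extend $\Phi_{\rm high}$ continuously by a constant to the right of $T(\epsilon)$. We claim that $\Phi_{\rm high}$ is $c$-Lipschitz.

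For $p\le\epsilon$, we have $\log D(p)\le(e^{2h}-1)p\le4hp\le h/8$. Thus $w=D(p)e^{-h}$ satisfies $\log w\le-7c/8$. The derivative of $\Phi_{\rm high}$ at $T(p)$ is $cw^2-2w\sinh h$, which is at most $c$. It is at least $-c$ because

$$c+cw^2-2w\sinh h=2w\big(c\cosh(\log w)-\sinh h\big)$$

and $\cosh(\log w)\ge1+49c^2/128\ge1+3c^2/8$. This proves the claim.

Consider the potential $\log(\text{wealth})+\Phi_{\rm state}(p)$. No trade increases it, since both functions are $c$-Lipschitz. Price moves of the first two kinds leave it unchanged, by construction.

For a move of the third kind, imagine lowering the logarithm of the price continuously by $c^4$. At current weight $q$, log wealth falls at rate $q$ and the weight changes at rate $q(1-q)$. The potential therefore falls at rate at least

$$(1-c)q\ \ge\ \epsilon e^{-1/16}/2\ \ge\ 1/70.$$

Both functions $\Phi$ vanish at zero and are bounded in absolute value by $c$, so

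$$\log W_n\le2c-c^4N/70.\tag{6}$$

Now consider the CRP that divides its money equally between the first two stocks. When the first has price relative $x$, it gains $(1+x)/2-c|x-1|/4$. For $x=e^{\pm2h}$ this equals $e^{\pm h}\gamma$, where $\gamma=\cosh h-\frac c2\sinh h$. We have

$$\gamma-1=\frac{\sinh h\,\big((1-c^2/4)\sinh h-c\big)}{\cosh h+1+\frac c2\sinh h}\ \ge\ \frac{c\cdot c^3/10}{2.3},$$

so $\log\gamma\ge c^4/24$. In a period of the third kind this CRP gains at least $e^{-c^4}$. Periods of the first two kinds alternate, beginning with a rise. Hence

$$\log S_n^*\ge c^4(n-N)/24-c^4N.\tag{7}$$

If $N\ge n/26$, then Eq. (6) and $S_n^*\ge1$ give regret at least $c^4n/1820-2c$. If $N<n/26$, then Eqs. (6) and (7) give regret at least $c^4n/624-2c$. This proves the first assertion, and the second follows with Theorem 3. $\square$

## 6. Randomized strategies

The markets above react to the investor's choices, so it is natural to try hiding those choices. We now let the strategy use private random bits and require the market to be fixed in advance. We measure expected regret. Expected wealth would not reveal the difficulty, since by Lemma 1 a single random CRP already has a polynomial ratio in expectation.

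The next proof adapts the random walk lower bound for expert advice (Cesa-Bianchi et al., 1997). Without commission, an investor could escape this argument by dividing her money between the benchmarks. Here the cost of merging cancels the benefit of diversifying.

**Theorem 5.** *For every $m\ge3$, every $n$ and every randomized strategy, there is a fixed market on which*

$$\mathrm E\log\frac{S_n^*}{W_n}\ \ge\ \frac{c\sqrt n}7-\log2.$$

**Proof:** It suffices to prove the bound on average over a random market independent of the strategy's bits. Let $r=1-c/2$. Stock $0$ always has price relative $1$. In each period, one of stocks $1$ and $2$ wins. The previous winner, initially stock $1$, wins again with probability $(1-c)/(2-c)$. The winner has price relative $2r^{\varepsilon_t-1}$, where the $\varepsilon_t$ are independent fair signs, independent of the winners. All other price relatives are zero.

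Stock $0$ ends with wealth $1$, and the uniform CRP on stocks $1$ and $2$ ends with wealth $r^Z$, where $Z=\sum_t\varepsilon_t$. Hölder's inequality gives $\mathrm E|Z|\ge(\mathrm EZ^2)^{3/2}/(\mathrm EZ^4)^{1/2}\ge\sqrt{n/3}$. Therefore

$$\mathrm E\log S_n^*\ \ge\ \tfrac12\log(1/r)\,\mathrm E|Z|\ \ge\ c\sqrt n/7.$$

It remains to show that $\mathrm E\log W_n\le\log2$. We may assume that the investor is almost surely never ruined. Let $q_t$ be the weight that $\mathbf b_{t+1}$ puts on the winner of period $t$, and set $Q_t=W_t(1-cq_t)$. Then $Q_0\le1$ and $W_n\le2Q_n$.

Condition on the strategy's bits and on the first $t-1$ periods. Let $y$ be the number of dollars placed in stock $0$ for period $t$. Let $Y$ be $2-c$ times the number of dollars placed in the stock that turns out to win. By our choice of probabilities,

$$\mathrm E[y+Y]\le W_{t-1}(1-cq_{t-1})=Q_{t-1}.\tag{8}$$

After prices move, the investor has $w=Yr^{\varepsilon_t-2}$ dollars in the winner. Writing $u=w/(y+w)$, the inequality of arithmetic and geometric means gives

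$$Q_t\le(y+w)(1-cu+cq_t)(1-cq_t)\le(y+w)\Big(1-\frac{cu}2\Big)^2=\frac{(y+rw)^2}{y+w}.$$

For a given winner, the product of these bounds over the two values of $\varepsilon_t$ is

$$(y+Y)^2\,\frac{(y+Y/r^2)^2}{(y+Y/r)(y+Y/r^3)}\ \le\ (y+Y)^2,$$

by the Cauchy–Schwarz inequality. Jensen's inequality and Eq. (8) now give $\mathrm E\log Q_t\le\log Q_{t-1}$. Thus, unconditionally, $\mathrm E\log Q_n\le0$. $\square$

To match this bound, we combine two ways of following exponential weights. One holds a random CRP and changes it as rarely as possible, an idea used by Kalai and Vempala (2005) and by Geulen, Vöcking and Winkler (2010). The other holds the average CRP. Using the second with small probability is what makes the leading term proportional to $c$.

**Definition 2 (RANDOMIZED$_c$).** Let

$$B=\log\big(2m(n+1)\big),\qquad\eta=\min\left\{\frac1{20B},\ \frac{\sqrt m}{8c\sqrt n}\right\}.$$

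Let $\nu_0$ be the distribution of $\frac n{n+1}\mathbf z+\frac1{n+1}(\frac1m,\dots,\frac1m)$ for $\mathbf z\sim\mu$, and let $\nu_t$ be proportional to $S_t^{\eta}\,d\nu_0$. Toss one coin at the start. With probability $20B\eta$, hold the mean of $\nu_{t-1}$ in every period $t$. Otherwise hold $\mathbf b_t\sim\nu_{t-1}$, drawing successive portfolios from a maximal coupling, so that $\Pr[\mathbf b_{t+1}\ne\mathbf b_t]$ equals the total variation distance $\mathrm{TV}(\nu_{t-1},\nu_t)$.

**Theorem 6.** *On every fixed market with $m$ stocks and $n$ periods, RANDOMIZED$_c$ satisfies*

$$\mathrm E\log\frac{S_n^*}{W_n}\ \le\ 16Bc\sqrt{mn}+20mB^2+3.$$

**Proof:** Fix a period $t$. Write $\nu=\nu_{t-1}$, $f=\log F(\cdot,\mathbf x_t)$ and $\bar f=\mathrm E_\nu f$. Every portfolio in the support of $\nu$ has all coordinates at least $1/(m(n+1))$, so $f$ varies by at most $B$ there. Let $\nu^q$ be proportional to $e^{qf}d\nu$, so that $\nu^\eta=\nu_t$. Put

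$$K(q)=\log\mathrm E_\nu e^{q(f-\bar f)},\qquad K_1=K(1).$$

We have $K(0)=K'(0)=0$, and $K''(q)$ is the variance of $f$ under $\nu^q$. For $0\le q\le1/B$, the density of $\nu^q$ with respect to $\nu$ lies in $[1/e,e]$. So $K''(q)$ is within a factor $e$ of $K''(0)$ on this interval. Integrating twice and then using convexity,

$$K(\eta)\le e^2\eta^2B^2K(1/B)\le8B\eta^2K_1.\tag{9}$$

Also, $K(q)$ is the relative entropy $\mathrm{KL}(\nu\,\|\,\nu^q)$. Pinsker's inequality gives

$$\mathrm{TV}(\nu,\nu^\eta)\le2\eta\sqrt{BK_1},\qquad\mathrm{TV}(\nu^1,\nu^\eta)\le\sqrt{K_1/2}+2\eta\sqrt{BK_1}\le\sqrt{K_1}.$$

Moving the target of a trade by a distance $\delta$ changes $\log G$ by at most $c\delta/(1-c)\le2c\delta$. When the algorithm holds a random CRP, its expected log gain is therefore at least

$$\bar f-4c\eta\sqrt{BK_1}\ \ge\ \bar f-2B\eta K_1-2\eta c^2.$$

When it holds the mean, we apply Lemma 2 and then move the target from the mean of $\nu^1$ to the mean of $\nu^\eta$. These means are at distance at most $\sqrt{K_1}$. Since $\log\lambda\ge-c^2$, the log gain is at least

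$$\log\lambda+\bar f+K_1-2c\sqrt{K_1}\ \ge\ \bar f+K_1/2-3c^2.$$

Averaging over the initial coin and using Eq. (9), the expected log gain is at least

$$\bar f+8B\eta K_1-62B\eta c^2\ \ge\ \frac1\eta\log\mathrm E_\nu F^\eta-62B\eta c^2.$$

Summing over the periods,

$$\mathrm E\log W_n\ge\frac1\eta\log\int S_n^\eta\,d\nu_0-62B\eta c^2n.$$

Let $\mathbf b^*$ be the best CRP. With probability at least $(n+1)^{-(m-1)}$, a portfolio drawn from $\nu_0$ is at least $(\frac n{n+1})^2\mathbf b^*$ in every coordinate. By Lemma 1, such a portfolio has wealth at least $e^{-3}S_n^*$. The expected regret is thus at most

$$3+mB/\eta+62B\eta c^2n,$$

and substituting the value of $\eta$ proves the theorem. $\square$

For fixed $m\ge3$ and large $n$, Theorems 5 and 6 differ by a factor of order $\log n$. We do not know whether this factor can be removed.
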